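# A short proof of the 3/2 bound for the metric general routing problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general routing problem (GRP) asks for a cheapest closed walk that visits each required vertex exactly once and traverses each required edge at least once. For complete graphs with triangle inequality, Jansen gave a polynomial algorithm with ratio 3/2 on all feasible instances. We give a shorter, self-contained proof of this guarantee. Apart from one trivial case, the requirements of a feasible instance split into fixed walks that occur in every tour and can be joined to a tour in any order. The argument of Christofides and Serdyukov then applies with these walks in place of the cities.

*Keywords:* Analysis of algorithms, approximation algorithms, routing problems

## 1. Introduction

In a routing problem a vehicle has to serve prescribed parts of a weighted graph on a closed walk of minimum cost. In the traveling salesman problem (TSP) it serves the vertices, and in the rural postman problem (RPP) it serves a subset of the edges. The general routing problem (GRP) of Orloff [11] has both kinds of requirement. We study it in the form used by Jansen [5], where a required vertex must be visited *exactly* once. All three problems are NP-hard; for the last two see [9].

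For the TSP with triangle inequality, Christofides [1] and Serdyukov [13] obtained the ratio 3/2 from a spanning tree and a matching. Frederickson [2] observed that the method extends to the RPP. Slightly smaller ratios are now known for the TSP with triangle inequality [6] and, according to a recent preprint, for the RPP [10].

Jansen [5, Theorem 3.8] proved the ratio 3/2 for feasible GRP instances on complete graphs with triangle inequality. The new difficulty is the condition "exactly once", since skipping a repeated visit may destroy a required edge. His proof has a separate algorithm for the case that the required subgraph is connected, and a separate feasibility argument. It then follows the degrees of the required vertices through the construction and repairs the Euler tour by a short-cut procedure, which is verified by cases on the degree.

In this paper one observation replaces these four parts: the incidence graph of the required vertices and edges is an induced subgraph of every tour (Lemma 3.1). Its components are therefore the building blocks of all tours. We only have to choose their order and directions, and every choice is feasible, so there is nothing to repair.

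The other ingredients are known. The estimates for the tree and the matching are those of [1, 2, 13], as in [5]. Paths are replaced by single edges in work on clustered routing [4, 14], and treating a vertex as an edge of length zero is familiar from the stacker crane problem [3]. Tours through prescribed paths are studied in [12]. Listing required edges in the order in which a closed walk meets them is a standard step for the RPP; see for example [10, Lemma 3.1]. No result of these papers is assumed in our proof.

## 2. Definitions and the TSP matching bound

Let $G=(V,E)$ be a complete graph with nonnegative costs $c$ that satisfy the triangle inequality, and put $c(v,v)=0$. Then

$$\text{every walk from } x \text{ to } y \text{ costs at least } c(x,y). \tag{1}$$

Let $V'\subseteq V$ and $E'\subseteq E$ be the required vertices and edges. We assume $E'\ne\emptyset$ or $|V'|\ge 2$, since otherwise the vehicle need not move. A closed walk is a cyclic sequence in which *visits* of vertices alternate with *traversals* of edges. It is a *tour* if it has exactly one visit of each $v\in V'$ and at least one traversal of each $e\in E'$. If a tour exists, $C_{opt}$ denotes the minimum cost of a tour.

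We use three textbook facts.

- A connected multigraph with even degrees has an Euler tour, which can be found in linear time. A loop counts twice in the degree.
- Kruskal's algorithm [7], started from the components of a given graph, finds a cheapest set of additional edges that makes the graph connected.
- A minimum cost perfect matching in a complete graph on an even number $n$ of vertices can be found in time $O(n^3)$ [8].

We also need the matching bound from the analysis of the TSP [1, 13].

**Lemma 2.1.** *If a closed walk $S$ visits all vertices of a set $X$ of even size, then $X$ has a perfect matching of cost at most $\frac12 c(S)$.*

**Proof.** We may assume $X\neq\emptyset$. Choose one visit of each vertex of $X$. These visits cut $S$ into an even number of subwalks, which we colour alternately red and blue. The subwalks of each colour pair up the vertices of $X$. Take the cheaper colour and apply (1). □

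## 3. The heuristic for the GRP

Let $H$ be the graph with node set $V'\cup E'$ in which $v\in V'$ and $e\in E'$ are adjacent if $v$ is an endpoint of $e$. There are no other adjacencies.

Suppose that all components of $H$ are paths, where a single node counts as a path. Along each component, vertices and edges of $G$ alternate. Wherever the component begins or ends with an edge, we add the missing endpoint of that edge. The result is a walk in $G$, which we call a *piece*. Its first and last vertex are its *ends*, and they may coincide.

An added endpoint is not in $V'$, for otherwise it would already stand next to its edge in $H$. So the pieces together contain each required vertex and each required edge exactly once.

To *join* the pieces in a given cyclic order and with given directions, we go from the last vertex of each piece to the first vertex of the next by the direct edge. If these two vertices are equal, we identify the two visits instead. This creates no new visit. Hence

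$$\text{joining the pieces in any order and with any directions gives a tour.} \tag{2}$$

Conversely, no tour can break up a piece.

**Lemma 3.1.** *If a tour $S$ exists, then $H$ is a cycle or all components of $H$ are paths. In the second case $S=P_1Q_1\cdots P_kQ_k$, where $P_1,\dots,P_k$ are the pieces, suitably ordered and directed, and the $Q_i$ are walks, possibly without edges.*

**Proof.** Regard $S$ as a cycle whose nodes are its visits and traversals. Mark the visit of each $v\in V'$ and one traversal of each $e\in E'$. If the marked nodes for $v$ and $e$ are neighbours on the cycle, then $v$ is an endpoint of $e$. Conversely, if $v$ is an endpoint of $e$, then the marked traversal of $e$ is next to a visit of $v$. This is the marked visit, because $v$ has no other.

Thus the marked nodes induce a copy of $H$. Either it is the whole cycle, or its components are the maximal runs of marked nodes. In the second case the pieces are subwalks of $S$ with no traversal in common, and the $Q_i$ are the parts of $S$ between them. □

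It remains to find a good order and good directions.

**Algorithm 3.2.**

1. If $H$ is a cycle, output it as a closed walk of $G$ and stop. Otherwise, if some component of $H$ is not a path, report that there is no tour and stop.
2. Let $U$ be the set of ends of the pieces. Form a multigraph $R$ on $U$ with one edge for each piece. This edge connects the ends of the piece, so it may be a loop, and it has the cost of the piece.
3. Find a cheapest set $F$ of edges of $G$ between vertices of $U$ such that $R+F$ is connected.
4. Find a minimum cost perfect matching $M$ in $G$ on the vertices of odd degree in $R+F$.
5. Find an Euler tour of $R+F+M$. Join the pieces in the order and with the directions in which it uses the edges of $R$, and output the result.

Here $+$ keeps parallel edges apart. The set $F$ exists because $G$ is complete, and $M$ exists because the number of odd vertices is even. The multigraph $R+F+M$ is connected and has even degrees, so step 5 is possible.

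**Theorem 3.3.** *Let $G=(V,E)$ be a complete graph with nonnegative costs satisfying the triangle inequality, and let $V'\subseteq V$ and $E'\subseteq E$. In time $O(|V|^3)$, Algorithm 3.2 either reports correctly that no tour exists, or outputs a closed walk of cost at most $\frac32C_{opt}$ that visits each vertex of $V'$ exactly once and traverses each edge of $E'$ at least once.*

**Proof.** If $H$ is a cycle, it is a tour of cost $c(E')$ and hence optimal. A report that no tour exists is correct by Lemma 3.1. In the remaining case the output is a tour by (2).

Between two consecutive edges of $R$, the Euler tour follows a walk in $F+M$. The output replaces this walk by a direct connection. By (1), it costs at most $c(R)+c(F)+c(M)$.

Write an optimal tour as $P_1Q_1\cdots P_kQ_k$ by Lemma 3.1. For each $Q_i$ with distinct ends, take the edge between these ends. These edges link each piece to the next, so they make $R$ connected. By (1) and the choice of $F$,

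$$c(R)+c(F)\le \sum_{i} c(P_i)+\sum_{i} c(Q_i)=C_{opt}.$$

The optimal tour visits every vertex of $U$, so Lemma 2.1 gives $c(M)\le\frac12C_{opt}$. The output therefore costs at most $\frac32C_{opt}$.

Finally, $H$ and $R$ have size $O(|V|^2)$ and $|U|\le|V|$. So the running time is dominated by the $O(|V|^3)$ bound for the matching. □

As an example, take the points $p=(-2,0)$, $q=(-1,1)$, $r=(0,0)$, $s=(1,2)$ and $t=(1,-2)$ with rectilinear distances. Let $V'=\{q,r,s,t\}$ and $E'=\{pq,qr\}$. The pieces are $(p,q,r)$, $(s)$ and $(t)$, and we get $F=\{rs,rt\}$ and $M=\{pr,st\}$. One Euler tour runs through $p,r,s,t,r,p$ and meets the required vertex $r$ twice. We take only the order and directions of the pieces from it, and obtain the tour $p,q,r,s,t,p$.

The algorithm pays for the same connections as Jansen's. The set $U$ is the one in step (5) of Algorithm 3.4 of [5], and $F$ and $M$ are the edges added in steps (6) and (7) there. His additional result that instances with a connected required subgraph can be solved exactly, even in graphs that are not complete [5, Theorem 3.2], is neither needed nor reproved here.

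We note that the pieces also transfer any ratio for the RPP with nonnegative costs to the GRP considered here. After step 1, take the complete graph on $U$. For each piece with ends $x,y$, add a path $x,x',y',y$ through new copies $x',y'$ of these ends. Its middle edge is required and has the cost of the piece, and its other two edges have cost zero. By Lemma 3.1 and (1), this RPP instance has a solution of cost at most $C_{opt}$.

Given any solution of it, choose one traversal of each required edge and join the pieces accordingly. The result is a tour by (2). It costs no more than the solution, because each edge of the new graph costs at least the distance between the vertices that its endpoints represent. In particular, the randomized ratio below 3/2 stated in [10, Theorem 1.1] carries over.
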